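# Private Fair Learning, One Block at a Time

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Theorem 1 of Cummings, Gupta, Kimpara and Morgenstern [1] says that a class of at most exp(poly(d)) hypotheses can be learned agnostically, privately and approximately fairly. This note gives a short proof that invokes no concentration inequality and no result from the privacy literature.

The idea is to cut the sample into fixed blocks and score three records from each. The score then has no random denominators, so privacy is immediate and accuracy follows from one expectation. The proof also supplies the sample size, which [1] leaves blank. That size depends on the mass of the rarer positively labeled group, and the Appendix shows that it must.

A record is a triple $z=(y,x,a)$ with label $y\in\{0,1\}$, features $x$ and protected attribute $a\in\{0,1\}$. The features may include $a$. A sample $Z$ is a sequence of $n$ records, and two samples are *neighbors* if they differ in one position. The class $\mathcal H$ is finite and nonempty. Hypotheses may be randomized: $h(x)\in[0,1]$ is the probability that $h$ predicts 1.

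**Definition 1** (Differential privacy [3]). An algorithm $\mathcal A$ is $\epsilon$-differentially private if
$$\Pr[\mathcal A(Z)\in\mathcal S]\le e^{\epsilon}\Pr[\mathcal A(Z')\in\mathcal S]$$
for every pair of neighbors $Z,Z'$ and every set $\mathcal S$ of outputs.

### 1.1 Defining private fair learning

For a distribution $D$ on records, let
$$p=\min_{c\in\{0,1\}}\Pr_D[y=1,\ a=c].$$
Always $p\le 1/2$. We assume $p>0$, since the true positive rates below are otherwise undefined.

**Definition 2** (Error and discrimination [4, 5]). Put $\gamma_{1c}(h)=\mathbb E_D[h(x)\mid y=1,\ a=c]$ and
$$\ell(h)=\mathbb E_D|h(x)-y|,\qquad \Gamma(h)=|\gamma_{10}(h)-\gamma_{11}(h)|.$$
Thus $\ell$ is the misclassification probability, and $\Gamma=0$ is equality of opportunity. As in [1], the objective is
$$u(h)=\ell(h)+\Gamma(h),\qquad OPT=\min_{h\in\mathcal H}u(h).$$

**Definition 3** (Private fair agnostic learner). Let $\epsilon>0$ and $\alpha,\beta\in(0,1)$. An algorithm $\mathcal A$ with outputs in $\mathcal H$ is *$(\alpha,\beta)$-accurate on $D$ with $n$ examples* if
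$$\Pr[u(\mathcal A(Z))>OPT+\alpha]\le\beta,$$
where the probability is over $Z\sim D^n$ and the coins of $\mathcal A$. It is a *private fair agnostic learner* if it is also $\epsilon$-differentially private. Privacy is required on all samples, whatever their group sizes.

## 2 Approximate fairness and privacy from blocks

Set
$$t=\min\Big\{\frac{\epsilon}{6},\ \frac{\alpha}{18}\Big\},\qquad k=\Big\lceil\frac{4}{t\alpha}\ln\frac{2|\mathcal H|}{\beta}\Big\rceil .$$
Cut $Z$ into $k$ consecutive blocks of $\lfloor n/k\rfloor$ records, ignoring any remainder. Call the first record of a block its *head* and the other records its *tail*. A block is *complete* if its tail contains a record with label 1 from each of the two groups.

If block $j$ is complete, let $(y,x,a)$ be its head, and let $x^{(c)}$ be the features of the first tail record with label 1 and attribute $c$. For a sign $s\in\{-1,1\}$, define
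$$X_j^s(h)=|h(x)-y|+s\,\big(h(x^{(0)})-h(x^{(1)})\big).$$
If block $j$ is not complete, define $X_j^s(h)=0$. In both cases $X_j^s(h)\in[-1,2]$. The learner is the exponential mechanism [6] applied to these scores.

$\mathcal A$: Draw $h\in\mathcal H$ with probability
$$\frac{e^{-tU(h)}}{\sum_{g\in\mathcal H}e^{-tU(g)}},\qquad\text{where}\quad U(h)=\max_{s=\pm1}\ \sum_{j=1}^k X_j^s(h). \tag{1}$$

The algorithm does not need to know $p$. Like the learner of [1], it need not run in polynomial time when $\mathcal H$ is exponentially large.

**Lemma 1.** For every $n$, the algorithm $\mathcal A$ is $\epsilon$-differentially private.

**Proof.** Replacing a record alters at most one block, so it moves each $U(h)$ by at most 3. The numerator and denominator of (1) each change by a factor between $e^{-3t}$ and $e^{3t}$, and $6t\le\epsilon$. □

**Theorem 1** (Generic private fair learner). The algorithm $\mathcal A$ is $\epsilon$-differentially private, and it is $(\alpha,\beta)$-accurate on every $D$ with $p>0$ whenever
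$$n\ \ge\ \frac{2k}{p}\ =\ \frac2p\left\lceil\max\Big\{\frac{72}{\alpha^2},\ \frac{24}{\epsilon\alpha}\Big\}\ln\frac{2|\mathcal H|}{\beta}\right\rceil .$$
In particular, a class $\mathcal C_d$ with $|\mathcal C_d|\le\exp(\mathrm{poly}(d))$ has a private fair agnostic learner with $\mathcal H_d=\mathcal C_d$, whose sample size is polynomial in $d$, $1/\epsilon$, $1/\alpha$, $\ln(1/\beta)$ and $1/p$.

**Proof.** Privacy is Lemma 1. For accuracy, let $Z\sim D^n$, so that the blocks are i.i.d.

*One block.* Let $q$ be the probability that a block is complete. The tail length $r=\lfloor n/k\rfloor-1$ satisfies $r+2>2/p\ge4$. So the tail misses the positive examples of a given group with probability at most
$$(1-p)^r\le(1+2/r)^{-r}\le 1/4,$$
where the last step is Bernoulli's inequality $(1+2/r)^{r/2}\ge2$. Hence $q\ge1/2$.

The labels and attributes in the tail determine whether the block is complete and which records are selected. Given these values for a complete block, the head still has law $D$, and $x^{(c)}$ has the law of $x$ given $y=1,\ a=c$. Therefore
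$$\mathbb E X_j^s(h)=q\,\Big(\ell(h)+s\big(\gamma_{10}(h)-\gamma_{11}(h)\big)\Big),\qquad\text{so}\qquad \max_{s=\pm1}\mathbb E X_j^s(h)=q\,u(h). \tag{2}$$

*One bad hypothesis.* Fix $h^*$ with $u(h^*)=OPT$ and $h$ with $u(h)>OPT+\alpha$. Let $\sigma$ be a sign attaining the maximum in (2) for $h$. For $s=\pm1$, put
$$Y_j^s=X_j^\sigma(h)-X_j^s(h^*).$$
By (2), $\mathbb E Y_j^s\ge q\alpha$. Also $|Y_j^s|\le3$, and $Y_j^s=0$ on incomplete blocks, so $\mathbb E(Y_j^s)^2\le9q$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, then $t\le\alpha/18$, then $q\ge1/2$, we get
$$\mathbb E\,e^{-tY_j^s}\ \le\ 1-qt\alpha+9qt^2\ \le\ 1-\frac{qt\alpha}{2}\ \le\ e^{-t\alpha/4}.$$

By the definition of $U$, we have $U(h)-U(h^*)\ge\min_s\sum_jY_j^s$. Keep only the term $g=h^*$ in the denominator of (1) and use the independence of the blocks:
$$\Pr[\mathcal A(Z)=h]\ \le\ \mathbb E\,e^{-t(U(h)-U(h^*))}\ \le\ \sum_{s=\pm1}\ \prod_{j=1}^k\mathbb E\,e^{-tY_j^s}\ \le\ 2e^{-kt\alpha/4}\ \le\ \frac{\beta}{|\mathcal H|}.$$
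Summing over all $h$ with $u(h)>OPT+\alpha$ proves the theorem. □

**Note** (Equalized odds). The same proof handles $\Gamma(h)=\max_y|\gamma_{y0}(h)-\gamma_{y1}(h)|$, where $\gamma_{0c}$ is the false positive rate in group $c$. Now let $p>0$ be the least mass of the four pairs $(y,a)$, and call a block complete if its tail contains all four. Index the scores by a label and a sign, comparing the first tail records of the two groups with that label. There are four indices, so replace $2|\mathcal H|$ by $4|\mathcal H|$ in $k$. If $n\ge3k/p$, then $pr\ge3-2p\ge5/2$ and $q\ge1-4e^{-5/2}>1/2$. The rest is unchanged.

**Note** (Separate guarantees). Suppose $\mathcal H$ contains an exactly fair hypothesis, and let $g$ be one of least error. Multiply the loss term of $X_j^s$ by $\alpha/2$, and run the learner with accuracy parameter $\alpha^2/2$ and the corresponding sample size. The scores stay in $[-1,2]$, so the proof applies to the objective $\frac\alpha2\ell+\Gamma$. With probability at least $1-\beta$, the output satisfies
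$$\tfrac\alpha2\,\ell(h)+\Gamma(h)\le\tfrac\alpha2\,\ell(g)+\tfrac{\alpha^2}{2}.$$
This gives both $\ell(h)\le\ell(g)+\alpha$ and $\Gamma(h)\le\alpha$.

## 3 Comparing with Cummings et al. (2018)

### 3.1 Brief summary

The manuscript [1] adapts the generic private learner of Kasiviswanathan et al. [7]. It runs the exponential mechanism on the empirical error plus the gap between the two empirical true positive rates. A private and approximately fair learner also appears in the authors' conference paper [2]. The comparison here is with [1], as the full text of [2] was not consulted.

The empirical rates divide by the group sizes $|Z_{10}|$ and $|Z_{11}|$, which are both random and private. Carrying out that route takes four steps.

1. Bound the sensitivity of the ratios, including when a record changes group.
2. Deal with the fact that this bound depends on the sample, since the privacy theorem of [6] requires one bound for all samples.
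3. Prove concentration for ratios with random denominators, as in Woodworth et al. [5, Section 3].
4. Combine uniform convergence over $\mathcal H$ with the accuracy analysis of the exponential mechanism.

With block scores, steps 1 and 2 reduce to the observation that a score lies in $[-1,2]$. Step 3 disappears. Zeroing the incomplete blocks multiplies the entire objective by one number $q$, which is the same for every hypothesis and never has to be estimated. Step 4 becomes the last display of the proof.

The learner differs from that of [1] in its score, and it takes $\alpha$ and $\beta$ as inputs. The output class, the population objective, the benchmark $OPT$ and the pure privacy guarantee are the same.

The term $\ln(|\mathcal H|/\beta)/(p\epsilon\alpha)$ in Theorem 1 has the order that the calculation in [1] gives at typical group sizes. That calculation has no factor $1/p$ in its $1/\alpha^2$ term. However, it applies Hoeffding's inequality with range $[-1,2]$ to dependent summands that can be as large as $n/|Z_{1a}|$, a step that [1] itself flags for checking. Proposition 1 below shows that no learner can avoid the factor.

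### 3.2 Sources of the ideas

Writing the absolute gap as a maximum over two signs already occurs in [1]. Confining a record's influence to one block is the principle behind subsample-and-aggregate, due to Nissim, Raskhodnikova and Smith [8]. Taufiq, Ton and Liu [9, Appendix B.2] combine one example from each group into i.i.d. unbiased estimates of a signed fairness gap, in order to build confidence intervals. Controlling exponential weights by an exponential moment of the excess loss is standard for Gibbs posteriors; see Zhang [10] and Syring and Martin [11].

The contribution here is to combine these ideas through the block score and identity (2).

## 4 Appendix

This section is not used in the proof of Theorem 1. It confirms that the factor $1/p$ does not weaken the theorem. Woodworth et al. [5] observe that dependence on the group masses is unavoidable. The following instance of Le Cam's two-point method verifies this for the objective $u$.

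**Proposition 1.** Let $\alpha,p\in(0,1/2)$ and $\beta\in(0,1/4)$. There are a class of two hypotheses and two distributions with parameter $p$ such that any algorithm with outputs in the class, private or not, that is $(\alpha,\beta)$-accurate on both distributions needs
$$n\ge\frac{1}{16p\alpha^2}\ln\frac1{4\beta}.$$

**Proof.** Take features in $\{0,1,\bot\}$ and $\mathcal H=\{h_0,h_1\}$, where $h_i(x)=\mathbb 1[x=i]$. Define $D_+$ and $D_-$ as follows. Every label is 1. With probability $1-p$, the record has $a=1$ and $x=\bot$. Otherwise it has $a=0$, and $x$ is a Bernoulli variable with mean $\frac12\pm\alpha$.

Both hypotheses have $\gamma_{11}(h)=0$ and $\ell(h)=1-p\,\gamma_{10}(h)$, so $u(h)=1+(1-p)\gamma_{10}(h)$. Their objective values differ by $2\alpha(1-p)>\alpha$, in opposite directions under $D_+$ and $D_-$. An accurate learner therefore distinguishes $P=D_+^n$ from $Q=D_-^n$ with each error probability at most $\beta$. This forces $\sum_Z\min\{P(Z),Q(Z)\}\le2\beta$.

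Since $\sum_Z\max\{P(Z),Q(Z)\}\le2$, the Cauchy–Schwarz inequality gives
$$4\beta\ \ge\ \Big(\sum_Z\sqrt{P(Z)Q(Z)}\Big)^2=\Big(1-p+p\sqrt{1-4\alpha^2}\Big)^{2n}\ \ge\ (1-4p\alpha^2)^{2n}\ \ge\ e^{-16np\alpha^2}.$$
The last step uses $1-v\ge e^{-2v}$ for $0\le v\le1/2$. Taking logarithms finishes the proof. □
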